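# On Asymptotically Minimax Prediction without a Horizon: A Kurtosis Threshold for Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax strategy for prediction under log loss needs the length of the sequence in advance. For the multinomial model this is unavoidable even if an extra regret of $o(1)$ is allowed, and it has been open which other families share the obstruction. We answer this question for one-parameter exponential families. We assume only that the Jeffreys posterior becomes proper and that skewness and kurtosis do not oscillate at the ends of the parameter space. A horizon-independent, asymptotically minimax strategy exists if and only if the family is regular and its kurtosis is at least $4/3-o(1)$ times its squared skewness wherever the latter diverges. The strategy is then the Jeffreys mixture, and below the threshold we compute the exact limiting excess regret of that mixture. In every dimension we prove impossibility for all full families on finite alphabets, possibility for all full log-concave families, and a sharp threshold for mixed discrete–continuous families on the simplex.

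## 1 Introduction

Sequential prediction under log loss underlies universal coding, gambling and online density estimation. Its minimax solution is the normalised maximum likelihood (NML) distribution [1]. Yet NML depends on the number of rounds $n$, which a streaming predictor does not know.

The usual substitute is the Bayes mixture under the Jeffreys prior. In an exponential family it is minimax up to $o(1)$ on sequences whose maximum likelihood estimate stays in a compact interior set [2]. It can do worse on the other sequences: in the Bernoulli model it loses half a bit on a constant sequence. The known repairs change the prior with $n$ [3, 4].

Can a single strategy be minimax up to $o(1)$ on *all* sequences? Watanabe, Roos and Myllymäki [5] conjectured that this is impossible for a large class of models, and Watanabe and Roos [6] proved it for the multinomial model. At the other extreme, Bartlett et al. [7] showed that precisely three kinds of one-parameter exponential family have an *exactly* minimax horizon-independent strategy, after conditioning on initial observations. To our knowledge, the boundary between these behaviours was unknown even in one dimension.

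We show that the boundary is a **kurtosis threshold**. Let $\gamma_3(\theta)$ and $\gamma_4(\theta)$ be the skewness and excess kurtosis of the distribution with parameter $\theta$. For regular one-parameter families satisfying two mild assumptions, the horizon can be dispensed with if and only if
$$
\tau:=\lim_{R\to\infty}\ \inf\Big\{\frac{\gamma_4(\theta)}{\gamma_3(\theta)^2}:\ |\gamma_3(\theta)|\ge R\Big\}\ \ge\ \frac43, \tag{1}
$$
where $\inf\emptyset=\infty$. Pearson's inequality $\gamma_4\ge\gamma_3^2-2$ gives $\tau\ge1$, and the Bernoulli model has $\tau=1$. The known impossibility result thus concerns the extreme end of a continuous scale.

The proof has two parts. First, an asymptotically minimax strategy must be exactly the Jeffreys mixture. Second, a comparison theorem bounds the Jeffreys marginal likelihood of every sample, at every sample size.

As a further contribution, we treat three classes of families in arbitrary dimension. One of them shows that the impossibility for the multinomial model disappears when the base measure also puts uniform mass on the other faces of the simplex.

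We review the background in §2, state the one-parameter results in §3, and turn to higher dimensions in §4. §5 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background

**Notations.** We write $x_{1:n}=(x_1,\dots,x_n)$, and $\bar x_n$ for the average of these points. The relation $a\sim b$ means $a/b\to1$.

**Exponential families.** Let $\mu$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not carried by a hyperplane. Put $\kappa(\theta)=\log\int e^{\theta\cdot x}d\mu$. The model consists of the $\mu$-densities $p_\theta(x)=e^{\theta\cdot x-\kappa(\theta)}$, extended to sequences by independence. The parameter ranges over a nonempty open convex set $\Theta$ on which $\kappa$ is finite. Let $M=\nabla\kappa(\Theta)$.

We call the family *regular* if $\Theta=\{\kappa<\infty\}$. In that case $\kappa\to\infty$ at the boundary of $\Theta$, and $M$ is the interior of the convex hull of the support of $\mu$ [8]. Truncated families and the inverse Gaussian family are not regular.

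Define
$$
h(x)=\sup_{\theta\in\Theta}\{\theta\cdot x-\kappa(\theta)\},\qquad D_x(\theta)=h(x)-\theta\cdot x+\kappa(\theta)\ge0 .
$$
The maximised likelihood of $x_{1:n}$ is $S_n=e^{nh(\bar x_n)}$. For $x\in M$, the convex function $D_x$ vanishes at $\hat\theta(x)=(\nabla\kappa)^{-1}(x)$. The Jeffreys measure is $\nu(d\theta)=\sqrt{\det\kappa''(\theta)}\,d\theta$.

**Minimax regret.** Many families have infinite minimax regret, so we follow [2, 7] and allow conditioning on a fixed prefix $x_{1:m}$. The case $m=0$ is the unconditional problem of [5, 6]. A prefix is *admissible* if
$$
S_m<\infty\quad\text{and}\quad Z:=\int p_\theta(x_{1:m})\,d\nu<\infty .
$$

A *strategy* $Q$ is a single probability law for the infinite continuation of the prefix, with marginal densities $Q_n(x_{m+1:n})$. Its regret at horizon $n$ is $R_n(Q)=\operatorname{ess\,sup}\log(S_n/Q_n)$. When $n$ is known, the least possible regret is $\log C_n$, where $C_n=\int S_n\,d\mu^{n-m}$. It is attained by the NML density $S_n/C_n$.

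We call $Q$ *asymptotically minimax* if $C_n$ is eventually finite and
$$
\Delta_n(Q):=R_n(Q)-\log C_n\to0 .
$$
The family is *horizon-free* after $m$ observations if such a strategy exists for $\mu^m$-almost every prefix.

**The Jeffreys strategy.** Let $B$ be the strategy with densities $B_n=Z^{-1}\int p_\theta(x_{1:n})\,d\nu$. Set
$$
A_n=Z\Big(\frac n{2\pi}\Big)^{d/2},\qquad J_n(x)=\Big(\frac n{2\pi}\Big)^{d/2}\int e^{-nD_x}\,d\nu .
$$
Directly from the definitions,
$$
S_n\,J_n(\bar x_n)=A_nB_n,\qquad R_n(B)=\log A_n-\log\operatorname{ess\,inf}J_n(\bar x_n). \tag{2}
$$
Laplace's method gives $J_n(x)\to1$ for each fixed $x\in M$. The difficulty is that the adversary may move $\bar x_n$ towards the boundary as $n$ grows, where the posterior need not be close to Gaussian.

## 3 Horizon-Free Prediction in One-Parameter Families

### 3.1 Setup and Main Result

**Analysis setup.** Let $d=1$ and put $\sigma=\sqrt{\kappa''}$, $\gamma_3=\kappa'''/\sigma^3$ and $\gamma_4=\kappa''''/\sigma^4$. Our first assumption is also made in [7].

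**Assumption 1 (proper posterior).** Almost every prefix of length $m$ is admissible.

The second is needed only for the necessity of (1).

**Assumption 2 (no oscillation).** At each end of $\Theta$, either $\gamma_3$ stays bounded, or $|\gamma_3|\to\infty$ and $\gamma_4/\gamma_3^2$ has a limit in $[1,\infty]$.

**Main result.** Define the continuous function
$$
g(\tau)=\frac12\log\frac{6-4\tau}{2-\tau}\quad\text{for }1\le\tau\le\tfrac43,\qquad g(\tau)=0\quad\text{for }\tau>\tfrac43 .
$$

**Theorem 1** (proof in App. B.3). *Let $d=1$. For every admissible prefix:*

1. *No strategy other than $B$ is asymptotically minimax.*
2. *If the family is not regular, then $\Delta_n(B)\to\infty$.*
3. *If the family is regular, then $\limsup_n\Delta_n(B)\le g(\tau)$.*

*The last bound is sharp:*

4. *If the family is regular, Assumptions 1–2 hold and $\tau<4/3$, then $\mu$ has an atom $a$ at an end of its support such that $\Delta_n(B)\to g(\tau)>0$ for the prefix $(a,\dots,a)$.*

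*Consequently, under Assumptions 1–2, the family is horizon-free if and only if it is regular and $\tau\ge4/3$.*

The constant $4/3$ arises from two competing effects. On the constant sequence at a boundary atom, the posterior can spread in one direction only, which costs a factor of $2$. On the other hand, at Fisher distance $\rho$ the divergence $D_a$ grows like $\rho^2/(2(1+\alpha))$ with $\alpha=1/(3-2\tau)$, rather than like $\rho^2/2$. This gains a factor of $\sqrt{1+\alpha}$. The effects cancel at $\alpha=3$, that is, at $\tau=4/3$.

The next result shows that, asymptotically, no other sequence is worse.

**Theorem 2** (proof in App. B.2). *Consider a regular one-parameter family with $\gamma_4\ge t\gamma_3^2-c_0$ on $\Theta$, where $t\in[1,4/3]$ and $c_0\ge0$. Put $\alpha=1/(3-2t)$ and $k^2=c_0/(2\alpha)$. For every $n\ge1$ and every $x$ with $h(x)<\infty$,*
$$
J_n(x)\ \ge\ \sqrt{\frac n{2\pi}}\int_0^\infty\exp\Big(-\frac{n\lambda^2\sqrt{1+k^2\lambda^2}}{2(1+\alpha)}\Big)\frac{d\lambda}{1+k^2\lambda^2}. \tag{3}
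$$
*The right side tends to $\sqrt{1+\alpha}/2=e^{-g(t)}$. In particular, if $3\gamma_4\ge4\gamma_3^2$ everywhere, then $R_n(B)\le\frac12\log\frac n{2\pi}+\log Z$ for every admissible prefix and every $n>m$.*

### 3.2 Examples

#### 3.2.1 Standard Response Distributions

In terms of the variance function $V$ of the family, $\gamma_3^2=V'^2/V$ and $\gamma_4/\gamma_3^2=1+VV''/V'^2$. The Tweedie family of order $p$ has $V(x)\propto x^p$. Assumption 1 holds with $m=1$ in all the cases below. The third column refers to the worst prefix.

| Family | $\tau$ | $\lim\Delta_n(B)$ | Horizon-free |
|---|---|---|---|
| Binomial, Poisson, negative binomial | $1$ | $\frac12\log2$ | no |
| Tweedie, $1<p<3/2$ | $2-1/p$ | $\frac12\log(4-2p)$ | no |
| Tweedie, $3/2\le p<2$ | $2-1/p$ | $0$ | yes |
| Gaussian, gamma, hyperbolic secant | $\infty$ | $0$ | yes |
| Tweedie, $p>2$ (not regular) | $2-1/p$ | $\infty$ | no |

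#### 3.2.2 An Unconditional Example

For $\beta>0$, let $\mu=\delta_0+\delta_1+\mathrm{Beta}(\beta,\beta)$ and $\Theta=\mathbb R$. This is a model for proportions that may equal exactly zero or one.

As $\theta=-s\to-\infty$, the $j$th moment is asymptotic to $b\,\Gamma(\beta+j)s^{-\beta-j}$ for a constant $b>0$. The same holds for the $j$th cumulant, because products of moments of total order $j$ are $O(s^{-2\beta-j})$. The other end is symmetric. Hence $\nu$ is finite, we may take $m=0$, and $\tau=(\beta+3)/(\beta+2)$.

The family is therefore horizon-free, with no conditioning, if and only if $\beta\le1$. For $\beta>1$ the limiting excess regret of $B$ is $\frac12\log\frac{2\beta}{\beta+1}$. In particular, the impossibility theorem of [6] does not extend to all exponential families with finite minimax regret.

## 4 Families of Arbitrary Dimension

For a nonempty set $W\subseteq\{0,\dots,d\}$, let $\mu_W$ be the Dirichlet$(\beta,\dots,\beta)$ law on the face of the $d$-simplex spanned by $W$. It is a point mass when $|W|=1$. Put $\mu^{(\beta)}=\sum_W\mu_W$. Distributions that charge every face in this way are used to model sparse probability vectors [9]. Keeping only the vertices gives the multinomial model.

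**Theorem 3** (proof in App. B.4). *Let $d\ge1$ and let the family be regular.*

1. *If $\mu$ has finite support, the family is not horizon-free for any $m\ge0$.*
2. *If $\mu=\mu^{(\beta)}$, then for each $m\ge0$ the family is horizon-free if and only if $\beta\le1$.*
3. *Suppose every nonzero linear functional of $x$ has absolute skewness at most $\Lambda>0$ under every $p_\theta$. Then every prefix with $m>d\Lambda^2/4$ and $\bar x_m\in M$ is admissible, and $B$ is asymptotically minimax for it.*

Part 1 covers all full log-linear models, Ising models and exponential random graph models.

Part 3 covers every full family whose base measure has a log-concave density. Such a family is regular, because integrable log-concave functions decay exponentially. Its one-dimensional marginals are log-concave, so they have absolute skewness at most $2$ [10]. It is therefore horizon-free after $d+1$ observations.

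## 5 Conclusion

In a one-parameter exponential family, the Jeffreys mixture is the only candidate for asymptotically minimax prediction without a horizon. Under Assumptions 1–2, its success is decided by regularity and the single inequality (1). Both outcomes, and the same threshold, also occur in every higher dimension. App. A.1 lists the cases that remain open.

# Appendix

## A Additional Discussions

### A.1 Limitations and Future Work

Without Assumption 2, condition (1) remains sufficient for regular families satisfying Assumption 1, but we do not claim that it is necessary. For $d>1$ we decide the three classes of Theorem 3 and do not give a criterion for all families.

Our negative results rule out an excess regret of $o(1)$. They do not rule out a small positive limit. When $m>0$ they apply to a set of prefixes of positive measure, which need not include every prefix.

### A.2 Related Work

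The closest work is [5, 6]. Beyond the multinomial theorem, [6] gives a weaker statement for general models, conditional on a hypothesis about how NML depends on the horizon. The idea of comparing a strategy with the marginals of NML at a much longer horizon, used in Lemma 4, comes from those papers.

The half-bit loss for the Bernoulli model is in [3]. Horizon-dependent asymptotically minimax mixtures are constructed in [3, 4]. The expansion $C_n\sim A_n$ is classical on compact parameter sets [2], and is studied on the whole parameter space in [4, 12]. We include a short proof of the version we need.

Exact horizon independence is equivalent to exchangeability of sequential NML [11]. In one dimension it holds only for the Gaussian, gamma and Tweedie-$3/2$ families [7]. The proof in [7] requires the first correction term in Laplace's method to be constant, and that term is proportional to $3\gamma_4-4\gamma_3^2$. Theorem 2 shows that a one-sided bound on this local quantity controls the whole integral, uniformly in the data. Its proof combines Sturm's comparison argument, as used for volumes in Riemannian geometry, with the classical Cauchy–Schlömilch substitution $z-1/z$.

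The appearance of Tweedie families as boundary limits is known from [13].

## B Deferred Proofs

Integrals of $S_n$ are over the continuation, with respect to $\mu^{n-m}$.

### B.1 Uniqueness of the Optimal Strategy

**Lemma 4.** *Fix any $d$ and an admissible prefix.*

- *(a) $J_n\to1$ uniformly on each compact $K\subset M$. Hence $\int_{\bar x_n\in K}S_n\le(1+o(1))A_n$.*
- *(b) $\liminf C_n/A_n\ge1$.*
- *(c) If $C_n\sim A_n$ and $Q$ is asymptotically minimax, then $Q=B$.*

*Proof.* (a) Given $\varepsilon>0$, choose $\delta$ so that, for all $x\in K$, the Hessian of $\kappa$ on the $\delta$-ball around $\hat\theta(x)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times its value at the centre. By comparison with Gaussian integrals, this ball contributes $1+O(\varepsilon)+o(1)$ to $J_n(x)$. Outside the ball, convexity gives $D_x\ge c>0$ uniformly in $x\in K$.

For a large fixed $n_0$, write $n_0x=\sum_{i\le m}x_i+(n_0-m)x'$, where $x'$ stays in a compact subset of $M$. Then
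$$
e^{-n_0D_x(\theta)}\le p_\theta(x_{1:m})\,e^{(n_0-m)h(x')-n_0h(x)} .
$$
So the exterior of the ball contributes $O(n^{d/2}Ze^{-(n-n_0)c})$. This proves the uniform convergence. The bound on $\int S_n$ follows from (2).

(b, c) Under $B$, the averages $\bar x_n$ converge almost surely to a point of $M$. Let $E$ be an event depending on finitely many observations. Applying (2) and (a), and letting $K$ increase to $M$, gives
$$
\liminf_n A_n^{-1}\int_E S_n\ge B(E).
$$
Taking $E$ to be the whole space proves (b). Under the hypotheses of (c), the inequality $Q_n\ge e^{-\Delta_n(Q)}S_n/C_n$ now gives $Q(E)\ge B(E)$. The same holds for the complement of $E$, so $Q=B$. ∎

By (2) and Lemma 4(b),
$$
\liminf_n\ \operatorname{ess\,inf}J_n(\bar x_n)\ge1\quad\Longrightarrow\quad B\text{ is asymptotically minimax}. \tag{4}
$$

**Lemma 5.** *If $d=1$ and the prefix is admissible, then $C_n\sim A_n$.*

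*Proof.* Let $f(\theta)=p_\theta(x_{1:m})$. This function is log-concave and at most $S_m$, so $\int|f'|\le2S_m$. Let $y$ denote the continuation, and fix $\theta_0<\theta_1$ in $\Theta$.

If $\bar x_n\ge\kappa'(\theta_1)$, the likelihood increases up to $\theta_1$. Therefore
$$
S_n\le f(\theta_1)p_{\theta_1}(y)+\int_{\theta>\theta_1}\big(|f'(\theta)|\,p_\theta(y)+f(\theta)\,|\partial_\theta p_\theta(y)|\big)\,d\theta .
$$
By Cauchy–Schwarz, $\int|\partial_\theta p_\theta|\,d\mu^{n-m}\le\sqrt n\,\sigma(\theta)$. Such continuations thus contribute at most $3S_m+\sqrt n\int_{\theta>\theta_1}f\,d\nu$ to $C_n$.

The case $\bar x_n\le\kappa'(\theta_0)$ is symmetric, and Lemma 4(a) covers the rest. We obtain
$$
C_n\le(1+o(1))A_n+6S_m+\sqrt n\int_{\Theta\setminus[\theta_0,\theta_1]}f\,d\nu .
$$
The last integral can be made arbitrarily small because $Z<\infty$. Lemma 4(b) completes the proof. ∎

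Call a family *polytopal* if $\Theta=\mathbb R^d$, the convex hull of the support is a polytope, and the following holds for each face $G$, including the polytope itself. The support of $\mu|_G$ has convex hull $G$, and the $(\dim G)$-dimensional family generated by $\mu|_G$ has finite Jeffreys measure. In a polytopal family the vertices are atoms, so the densities are uniformly bounded on the polytope and every prefix in it is admissible.

**Lemma 6.** *In a polytopal family, if $Q$ is asymptotically minimax for a prefix, then $C_n\sim A_n$ and $Q=B$.*

*Proof.* Since $Q_n\ge e^{-\Delta_n(Q)}S_n/C_n$, the total variation distance between $Q_n$ and $S_n/C_n$ tends to zero. The latter density is symmetric, so $Q$ is exchangeable. By de Finetti's theorem, the average $\bar y_n$ of the continuation converges $Q$-almost surely to the mean $\bar y_\infty$ of the directing measure. If $\bar y_\infty$ lies in a face, then almost surely so does the entire continuation.

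Let $G$ be a proper face and $K$ a compact subset of its relative interior. If $\bar y_n\in K$, the continuation lies in $G$. Then $S_n$ is at most $S_m$ times the maximised likelihood of the continuation in the family generated by $\mu|_G$. Lemma 4(a) for that family gives
$$
\int_{\bar y_n\in K}S_n=O(n^{\dim G/2}),
$$
and this is immediate when $G$ is a vertex. By Lemma 4(b) the bound is $o(C_n)$, so $Q(\bar y_n\in K)\to0$.

Exhausting the relative interior of each proper face shows that $\bar y_\infty\in M$ almost surely. Hence, for each $\varepsilon>0$, some compact $K\subset M$ satisfies $\int_{\bar x_n\in K}S_n\ge(1-\varepsilon)C_n$ for all large $n$. Lemma 4 now gives $C_n\sim A_n$ and $Q=B$. ∎

### B.2 Proof for Theorem 2

Put
$$
u(\lambda)=\frac{\lambda^2\sqrt{1+k^2\lambda^2}}{2(1+\alpha)},\qquad v(\lambda)=\frac{\arctan k\lambda}{k},\qquad T(\rho)=\frac{\tan k\rho}{k},
$$
where $v$ and $T$ are the identity if $k=0$. We will prove that
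$$
\nu\{\theta:D_x(\theta)\le u(\lambda)\}\ \ge\ v(\lambda)\qquad\text{for all }\lambda>0. \tag{5}
$$
Assume first that $x\in M$.

**The Fisher coordinate.** Let $d\rho=\sigma\,d\theta$, with $\rho=0$ at $\hat\theta(x)$. In this coordinate $\nu$ is Lebesgue measure. Using dots for derivatives in $\rho$, we have
$$
\frac{\dot\sigma}{\sigma}=\frac{\gamma_3}2,\qquad\dot\gamma_3=\gamma_4-\frac32\gamma_3^2,\qquad\frac{d\kappa'}{d\rho}=\sigma,\qquad\dot D_x=\frac{\kappa'-x}\sigma . \tag{6}
$$
Thus $w=\sigma^{1/\alpha}$ satisfies
$$
\frac{\ddot w}w=\frac{\gamma_4-t\gamma_3^2}{2\alpha}\ge-k^2,\qquad D_x(\rho)=\int_0^\rho\!\!\int_0^s\Big(\frac{w(r)}{w(s)}\Big)^\alpha dr\,ds .
$$

**Comparison.** Let $c=\dot w(0)/w(0)$ and $\ell(\rho)=\cos(k\rho)\,(1+cT(\rho))$, so that $\ddot\ell=-k^2\ell$. Work on the interval around zero where $|k\rho|<\pi/2$ and $\ell>0$.

The function $\dot w\ell-w\dot\ell$ vanishes at zero and has derivative $(\ddot w+k^2w)\ell\ge0$. So $w/\ell$ is nondecreasing as we move away from zero in either direction. It follows that $w(r)/w(s)\le\ell(r)/\ell(s)$ whenever $r$ lies between $0$ and $s$.

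Insert this bound in the double integral and change variables to $T(r)$ and $T(s)$. The cosines contribute the factor $\cos^{2+\alpha}(kr)\cos^{2-\alpha}(ks)$. Since $\alpha\le3$, this factor is at most $1/\cos(k\rho)$. With $T=T(\rho)$ we obtain
$$
D_x(\rho)\le\sqrt{1+k^2T^2}\;F(T),\qquad F(T):=\int_0^T\!\!\int_0^s\Big(\frac{1+cr}{1+cs}\Big)^\alpha dr\,ds . \tag{7}
$$

**An interval whose length does not depend on $c$.** Suppose $c\ne0$ and put $z=1+cT>0$. Using $\alpha\le3$ again, for both $z>1$ and $z<1$,
$$
F(T)=\frac{\int_1^z(q-q^{-\alpha})\,dq}{c^2(1+\alpha)}\le\frac{\int_1^z(q-q^{-3})\,dq}{c^2(1+\alpha)}=\frac{(z-1/z)^2}{2c^2(1+\alpha)} .
$$
The set $\{z>0:|z-1/z|\le|c|\lambda\}$ has the form $[1/z_+,z_+]$, and its length is $z_+-1/z_+=|c|\lambda$. Hence $F\le\lambda^2/(2(1+\alpha))$ on a compact $T$-interval of length $\lambda$ that contains zero. If $c=0$, the same holds on $[-\lambda/2,\lambda/2]$, since $F(T)=T^2/2$.

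Let $U$ be the corresponding $\rho$-interval. Its length is at least $v(\lambda)$, by subadditivity of $\arctan$ on $[0,\infty)$. By (7), $D_x\le u(\lambda)$ at every point of $U$ that represents a parameter.

Now $D_x\to\infty$ at both ends of $\Theta$. At an infinite end this follows from strict convexity, and at a finite end from regularity. So all of $U$ represents parameters, and (5) holds for $x\in M$.

**Boundary means.** The only other points with $h(x)<\infty$ are endpoints of $M$. By symmetry, consider the left endpoint $a$. Since $h$ is convex and lower semicontinuous, $D_x\to D_a$ pointwise as $x\downarrow a$. The function $D_a$ increases strictly from $0$ to $\infty$.

Take $\theta_1$ with $D_a(\theta_1)>u(\lambda)$. For $x$ near $a$ we have $\hat\theta(x)<\theta_1$ and $D_x(\theta_1)>u(\lambda)$. Then (5) for $x$ gives $\nu\{\theta<\theta_1\}\ge v(\lambda)$. Letting $\theta_1$ decrease to the solution of $D_a=u(\lambda)$ proves (5) for $a$.

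**Integration.** By (5) and integration by parts,
$$
\int e^{-nD_x}d\nu=\int_0^\infty ne^{-nq}\,\nu\{D_x\le q\}\,dq\ \ge\ \int_0^\infty e^{-nu(\lambda)}v'(\lambda)\,d\lambda .
$$
This is (3). Its limit follows by rescaling $\lambda$ by $\sqrt n$ and using dominated convergence. For $\alpha=3$ and $k=0$ the right side of (3) equals $1$, and (2) gives the final assertion. ∎

### B.3 Proof for Theorem 1

**Part 1** follows from Lemmas 4 and 5. For the remaining parts, Lemma 5 and (2) give
$$
\Delta_n(B)=-\log\operatorname{ess\,inf}J_n(\bar x_n)+o(1). \tag{8}
$$

**Part 2.** If the family is not regular, $\Theta$ has a finite endpoint $\theta_*$ with $\kappa(\theta_*)<\infty$. By reflection we may take it to be the right endpoint. Write $f(\theta)=p_\theta(x_{1:m})$ and $N=n-m$, and let $\bar y$ be the average of the continuation. Since $\kappa$ is continuous on its domain, $S_n\ge p_{\theta_*}(x_{1:n})$. Hence
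$$
J_n(\bar x_n)\le\frac{\sqrt n}{f(\theta_*)}\int f(\theta)\exp\Big(-N\big[\bar y(\theta_*-\theta)+\kappa(\theta)-\kappa(\theta_*)\big]\Big)d\nu . \tag{9}
$$
Let $b=\kappa'(\theta_*-)$, which is the mean of $p_{\theta_*}$.

If $b=\infty$, the support is unbounded above. For fixed $n>m$, the integrand in (9) decreases to zero as $\bar y\to\infty$. At any $\bar y\in M$ it is bounded by a constant multiple of $f$. Dominated convergence gives $\operatorname{ess\,inf}J_n(\bar x_n)=0$.

If $b<\infty$, then $\mu([b+c,\infty))>0$ for some $c>0$, because $p_{\theta_*}$ is not a point mass. For continuations in this half-line, the bracket in (9) is at least $c(\theta_*-\theta)$. The region $\theta\le\theta_*-\delta$ contributes at most $Ze^{-Nc\delta}$ to the integral. By Cauchy–Schwarz, the rest contributes at most
$$
S_m\,(2Nc)^{-1/2}\big(b-\kappa'(\theta_*-\delta)\big)^{1/2}.
$$
Letting $n\to\infty$ and then $\delta\to0$ shows that $\operatorname{ess\,inf}J_n(\bar x_n)\to0$. In both cases (8) proves the claim.

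**Part 3.** The hypothesis of Theorem 2 holds with $t=1$ and $c_0=2$, by Pearson's inequality. It also holds, with some $c_0$, for every $t\in[1,4/3]$ below $\tau$. Indeed, $\gamma_4\ge t\gamma_3^2$ when $|\gamma_3|$ is large, and $\gamma_4\ge-2$ everywhere. So (8) gives $\limsup\Delta_n(B)\le g(t)$ for all these $t$. Continuity of $g$ finishes the proof.

**Part 4.** By Assumption 2 and reflection, we may suppose that $|\gamma_3|\to\infty$ and $\gamma_4/\gamma_3^2\to\tau$ at the left end of $\Theta$. Put $\alpha=1/(3-2\tau)\in[1,3)$. By (6),
$$
\frac d{d\rho}\,\frac1{\gamma_3}=\frac32-\frac{\gamma_4}{\gamma_3^2}\ \longrightarrow\ \frac1{2\alpha}>0 .
$$
Since $1/\gamma_3\to0$, this end lies at finite Fisher distance. Measure $\rho$ from it. As $\rho\downarrow0$ we have $1/\gamma_3\sim\rho/(2\alpha)$, and hence $\rho\dot\sigma/\sigma\to\alpha$.

It follows that $\sigma\to0$ and $d(\rho\sigma)/d\rho\sim(1+\alpha)\sigma$. So $a=\inf M$ is finite, and
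$$
\kappa'-a=\int_0^\rho\sigma\sim\frac{\rho\sigma}{1+\alpha},\qquad\frac d{d\rho}(\kappa-a\theta)\sim\frac\rho{1+\alpha}.
$$
Thus $\kappa-a\theta$ has a finite limit at this end, and $D_a\sim\rho^2/(2(1+\alpha))$.

By regularity, the end must be $\theta=-\infty$, and $\mu$ is carried by $[a,\infty)$. Therefore $\mu(\{a\})=\lim e^{\kappa(\theta)-a\theta}>0$.

The prefix $(a,\dots,a)$ has positive measure, so it is admissible by Assumption 1. This gives $\int e^{-mD_a}d\nu<\infty$, so each region $\rho\ge\delta$ makes an exponentially small contribution to $J_n(a)$. Consequently,
$$
J_n(a)\sim\sqrt{\frac n{2\pi}}\int_0^\infty e^{-n\rho^2/(2(1+\alpha))}d\rho=\frac{\sqrt{1+\alpha}}2=e^{-g(\tau)} .
$$
The constant continuation also has positive measure. Equation (8) and Part 3 now give $\Delta_n(B)\to g(\tau)$. ∎

### B.4 Proof for Theorem 3

#### B.4.1 An Obstruction at a Facet

Let $F$ be a facet in a polytopal family. Choose affine coordinates $x=(x',z)$ with $z\ge0$ on the support and $z=0$ on $F$. This change does not affect $J_n$. Write $\theta=(\eta,-s)$. A label $F$ marks the objects of the family generated by $\mu|_F$. If $d=1$, the variable $\eta$ is absent and $J_n^F=1$.

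For $x$ in the relative interior of $F$,
$$
D_x(\theta)=D^F_{x'}(\eta)+\big(\kappa(\theta)-\kappa_F(\eta)\big).
$$
The second term equals $-\log P_\theta(F)$. It is positive and decreases to zero as $s\to\infty$.

**Lemma 7.** *Suppose that, for large $s$, there is a coordinate $q=q(\eta,s)$ replacing $s$ such that*
$$
\kappa-\kappa_F\sim q,\qquad\nu(d\theta)\sim c\,\nu_F(d\eta)\,q^{-1/2}dq
$$
*as $s\to\infty$, locally uniformly in $\eta$. If $c<\sqrt2$, the family is not horizon-free for any $m$.*

*Proof.* Let $K$ be a compact ball in the relative interior of $F$. Let $N$ be a compact neighbourhood of the corresponding values of $\eta$. For any $s_0$, outside $\{\eta\in N,\ s\ge s_0\}$ the function $D_x$ is bounded away from zero, uniformly in $x\in K$. Since $\nu$ is finite, that region contributes exponentially little to $J_n(x)$.

On the remaining region, for large $s_0$, we use the hypothesis and the identity $\int_0^\infty e^{-nq}q^{-1/2}dq=\sqrt{\pi/n}$. This gives
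$$
J_n(x)\le\frac{(1+\varepsilon)\,c}{\sqrt{2(1-\varepsilon)}}\,J_n^F(x')+o(1)
$$
for any prescribed $\varepsilon\in(0,1)$. By Lemma 4(a), $\limsup_n\sup_KJ_n\le c/\sqrt2<1$.

Prefixes contained in $F$ have positive measure. For each of them and all large $n$, the continuations in $F$ with $\bar x_n\in K$ have positive measure, by the law of large numbers. By (2), $\liminf(R_n(B)-\log A_n)>0$. Lemma 6 then rules out every strategy for that prefix. ∎

#### B.4.2 Finite Alphabets

The Cauchy–Binet formula writes $\det\kappa''$ as a positive linear combination of products $\prod_{x\in W}P_\theta(\{x\})$, over affinely independent sets $W$ of $d+1$ support points. Each product is at most the ratio of the smallest to the largest of its factors, and is therefore $O(e^{-c|\theta|})$ for some $c>0$. So $\nu$ is finite. The same argument applies to every face, and the family is polytopal.

Take any facet, and scale $z$ so that its least positive value on the support is $1$. Locally uniformly in $\eta$, as $s\to\infty$, both $P_\theta(z>0)$ and $\operatorname{Var}z$ are asymptotic to $q=b(\eta)e^{-s}$, where $b$ is positive and continuous. Moreover $\operatorname{Cov}(x',z)=O(q)$ and $\operatorname{Cov}x'\to\kappa_F''(\eta)$.

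Thus $\det\kappa''\sim q\det\kappa_F''$. Since $|ds|=dq/q$, Lemma 7 applies with $c=1$. This proves Part 1.

#### B.4.3 Mixed Families on the Simplex

**The Hessian near a face.** Use barycentric coordinates $x_0,\dots,x_d$ and set $\theta_0=0$. For an index set $G\ni0$, write $\eta=(\theta_i)_{i\in G\setminus\{0\}}$, and $s_i=-\theta_i$ for $i\notin G$. Consider the limit
$$
\eta\to\eta^*,\qquad s_i\to\infty\ \text{ for all }i\notin G. \tag{10}
$$
Every sequence of parameters has a subsequence of this form, after relabelling so that the largest coordinate has index $0$.

In this limit $e^{\theta\cdot x}$ stays bounded. It tends to $e^{\eta^*\cdot x}$ on the face spanned by $G$, and to zero elsewhere. So the covariance matrix of $(x_i)_{i\in G\setminus\{0\}}$ tends to a positive definite matrix $H$.

Fix $i\notin G$, $j\in\{0,1,2\}$ and $W\ni i$ with $|W|\ge2$. Under $\mu_W$ we can write $x=re_i+(1-r)\xi$. Here $r$ has law $\mathrm{Beta}(\beta,(|W|-1)\beta)$, and $\xi$ is independent of $r$ with law $\mu_{W\setminus\{i\}}$.

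The law of $r$, weighted by $s_i^{\beta+j}r^je^{-s_ir}$, concentrates at zero. Its total mass tends to $c_W\Gamma(\beta+j)$, where $c_W>0$ does not depend on $j$. By bounded convergence,
$$
s_i^{\beta+j}\int x_i^j\,e^{\theta\cdot x}d\mu_W\ \to\ c_W\,\Gamma(\beta+j)\,\mathbf 1\{W\setminus\{i\}\subseteq G\}\int e^{\eta^*\cdot\xi}\,d\mu_{W\setminus\{i\}} .
$$
The vertex $W=\{i\}$ contributes only $e^{-s_i}$. Summing over $W$ gives positive constants $b_i$, continuous in $\eta^*$, such that
$$
\mathbb E_\theta[x_i^j;\,x_i>0]\sim b_i\,\Gamma(\beta+j)\,s_i^{-\beta-j},\qquad\mathbb E_\theta[x_i^2;\,x_l>0]=o(s_i^{-\beta-2})\quad(l\notin G,\ l\ne i). \tag{11}
$$

In particular, $\mathbb E_\theta x_i$ is negligible compared with the standard deviation of $x_i$. So the correlation of $x_i$ with each coordinate indexed by $G\setminus\{0\}$ tends to zero. By Cauchy–Schwarz and the second part of (11), so does its correlation with each other $x_l$, $l\notin G$.

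Hence, for each $\varepsilon\in(0,1)$, there is a convex set $U=\{|\eta-\eta^*|<\delta,\ s_i>1/\delta\text{ for all }i\notin G\}$ on which
$$
(1-\varepsilon)\kappa_0''\preceq\kappa''\preceq(1+\varepsilon)\kappa_0'',\qquad\kappa_0:=\tfrac12\eta^\top H\eta+\sum_{i\notin G}b_i\Gamma(\beta)s_i^{-\beta}. \tag{12}
$$

Each such $U$ has finite Jeffreys measure, because $s^{-1-\beta/2}$ is integrable at infinity. By compactness of $[-\infty,0]^d$, applied to each labelling, finitely many of these sets cover the parameter space. So $\nu$ is finite. The restriction of $\mu^{(\beta)}$ to a face has the same form, and the family is therefore polytopal.

**The case $\beta>1$.** Take $G=\{0,\dots,d-1\}$ and $q=b_d(\eta)\Gamma(\beta)s_d^{-\beta}$. By (11) and (12), the hypothesis of Lemma 7 holds with $c=\sqrt{(\beta+1)/\beta}<\sqrt2$.

**The case $\beta\le1$.** Take any sequence $x^{(n)}\in M$. Every subsequence has a further subsequence along which $\hat\theta(x^{(n)})$ satisfies (10), and we work along it. Let $D^0$ be the Bregman divergence of $\kappa_0$ based at this point, and let $\nu_0$ be the Jeffreys measure of $\kappa_0$. For large $n$, (12) gives
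$$
\int e^{-nD_{x^{(n)}}}d\nu\ \ge\ (1-\varepsilon)^{d/2}\int_Ue^{-n'D^0}d\nu_0,\qquad n'=(1+\varepsilon)n .
$$
The integral on the right factorises. Its Gaussian factor is asymptotic to $(2\pi/n')^{(|G|-1)/2}$.

Each other factor belongs to a regular Tweedie family with $\gamma_4/\gamma_3^2=(\beta+3)/(\beta+2)\ge4/3$. By (5), the sublevel set of its divergence at height $q$ has Jeffreys measure at least $\sqrt{8q}$. The divergence at $s_i=1/\delta$ tends to $b_i\Gamma(\beta)\delta^\beta>0$. So these sublevel sets lie in $\{s_i>1/\delta\}$ for all $q$ below a fixed $q_0>0$. The factor is therefore at least
$$
\int_0^{q_0}n'e^{-n'q}\sqrt{8q}\,dq\sim\sqrt{2\pi/n'} .
$$

Since $\varepsilon$ is arbitrary, $\liminf_n\inf_MJ_n\ge1$. Finally, $h$ is finite, convex and lower semicontinuous on the simplex, so it is continuous along segments. As $\nu$ is finite, bounded convergence extends the lower bound on $J_n$ to the boundary. Now (4) proves Part 2.

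#### B.4.4 Bounded Skewness

Write $\|v\|_\theta^2=v^\top\kappa''(\theta)v$. The hypothesis says that $|\kappa'''(\theta)[v,v,v]|\le\Lambda\|v\|_\theta^3$. Also, $\kappa\to\infty$ at the boundary of $\Theta$. We use two standard consequences of these conditions, from the theory of self-concordant functions [14, §2.1]:

- The bound $|\kappa'''(\theta)[u,u,v]|\le\Lambda\|u\|_\theta^2\|v\|_\theta$ holds for all $u$ and $v$.
- If $\Lambda\|v\|_\theta/2\le\varepsilon<1$, then $\theta+v\in\Theta$ and $(1-\varepsilon)^2\kappa''(\theta)\preceq\kappa''(\theta+v)\preceq(1-\varepsilon)^{-2}\kappa''(\theta)$.

**Admissibility.** Let $D=D_{\bar x_m}$, and follow a ray from $\hat\theta(\bar x_m)$ with Fisher length $\rho$. By (6), $\ddot D\ge1-\Lambda\dot D/2$. Hence $\dot D\ge\frac2\Lambda(1-e^{-\Lambda\rho/2})$, and so $D\ge2\rho/\Lambda-4/\Lambda^2$.

By the first fact, $\log\sqrt{\det\kappa''}$ grows at rate at most $d\Lambda/2$ along the ray. Therefore $\sqrt{\det\kappa''}=O(e^{d\Lambda^2D/4})$ on $\Theta$. Since $D$ grows at least linearly in $|\theta|$, the integral $\int e^{-mD}d\nu$ is finite when $m>d\Lambda^2/4$.

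**Optimality.** Since $\bar x_m\in M$, convexity gives $\bar x_n\in M$ for almost every continuation. By the second fact, for every $x\in M$ and $\varepsilon\in(0,1)$,
$$
J_n(x)\ge(1-\varepsilon)^d\Big(\frac n{2\pi}\Big)^{d/2}\int_{|v|\le2\varepsilon/\Lambda}\exp\Big(-\frac{n|v|^2}{2(1-\varepsilon)^2}\Big)dv\ \longrightarrow\ (1-\varepsilon)^{2d}.
$$
Letting $\varepsilon\to0$ and applying (4) proves Part 3. ∎
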